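# On the Regret of Bayesian Model Averaging under Pointwise Determinant Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

With a standard Gaussian prior on $\mathbf R^d$, the regret of Bayesian model averaging is at most a prior term plus $\frac12\log\det(I+J)$, provided that one matrix $J$ dominates the Hessian $H$ of the log-loss at every parameter. We ask whether it is enough to bound the determinant at each parameter separately. For twice continuously differentiable losses with $\log\det(I+H_+)\le\Lambda$ everywhere, we show that the worst-case regret is the prior term plus $\frac d{d+1}\Lambda$, up to an additive constant depending only on $d$. The coefficient $\frac12$ is therefore wrong in every dimension $d\ge2$. We also find the worst case when the positive curvature is log-majorized by a given spectrum. The lower bound comes from an explicit smooth nonconvex loss, which depends on $\Lambda$. For $\Lambda\ge1$ it gives a location model in which no prediction strategy improves on this rate against the unit cube, even in expectation. The coefficient $\frac12$ returns, up to the same kind of constant, if the loss is convex or if each ordered eigenvalue is bounded separately.

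## 1. Regret and Curvature

A forecaster who issues a density $p_t$ before seeing each outcome $y_t$ can be scored by the total log-loss $-\sum_t\log p_t(y_t)$. Given a model $\{p(y\mid\theta):\theta\in\mathbf R^d\}$, the natural benchmark is the loss of a parameter $\theta_0$ chosen in hindsight. The excess over this benchmark is the *regret*.

Bayesian model averaging (BMA) starts from a prior $\pi$ and always issues the posterior predictive density. Its predictions multiply to the marginal likelihood. Writing $\ell(\theta)=\log p(y^n\mid\theta)$, its regret is therefore

$$r(\pi,\theta_0)=\ell(\theta_0)-\log\mathbb E_{\theta\sim\pi}e^{\ell(\theta)}.$$

We take $\pi=\mathcal N(0,I)$ throughout. Any nondegenerate Gaussian prior reduces to this one by an affine change of variables. We assume $\ell\in C^2(\mathbf R^d)$ and write $H(\theta)=-\nabla^2\ell(\theta)$.

Theorem 7 of (Anonymous) shows that if $H(\theta)\preceq J$ for all $\theta$, with $J\succ0$, then

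$$r(\pi,\theta_0)\le\tfrac12|\theta_0|^2+\tfrac12\log\det(I+J)-\tfrac12(s-\theta_0)^T(I+J)^{-1}(s-\theta_0),\tag{1}$$

where $s=\nabla\ell(\theta_0)$. The function $\ell$ need not be concave. Equality holds when $H\equiv J$, and the last term vanishes at a posterior mode.

## 2. Overview

At a posterior mode, (1) depends on $J$ only through a determinant. Its hypothesis asks for much more. If the Hessians include $Luu^T$ for every unit vector $u$, then $J\succeq LI$. The bound then involves $d\log(1+L)$, although each of these Hessians has $\log\det(I+H)=\log(1+L)$. It is natural to hope that $\log\det(I+J)$ can be replaced by

$$\sup_\theta\ \log\det\big(I+H(\theta)_+\big),$$

where $H_+$ is $H$ with its negative eigenvalues set to zero. We determine the cost of this replacement.

The variational bounds of (Kakade & Ng, 2004; Seeger et al., 2008), which (1) refines, also rest on a common quadratic bound for the loss. So do the bounds for hierarchical priors in (Huggins & Tenenbaum, 2015). The closest result we know without a common matrix bound is Theorem 1.16 of (De Philippis & Shenfeld, 2024). In our notation, it says that $\operatorname{tr}H\le\beta d$ implies $r(\pi,\theta_0)\le\frac12|\theta_0|^2+\frac d2\log(1+\beta)$. There, as in (1), the worst loss is quadratic. Under a determinant bound this is no longer so.

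Our problem amounts to bounding the volume of a sublevel set from below. For convex functions this is classical (Gutiérrez, 2001). The sublevel set estimates of harmonic analysis, such as (Gressman, 2009; Steinerberger, 2019), go in the opposite direction: they bound the volume from above, given lower bounds on derivatives.

Section 3 states the main theorem and proves it, apart from the example, which is built in Section 4. Section 5 turns the example into probability models. Section 6 gives two conditions under which the coefficient $\frac12$ is correct.

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

## 3. The Worst-Case Regret

For a symmetric matrix $H$ with eigenvalues $\lambda_1(H)\ge\dots\ge\lambda_d(H)$, let

$$\Phi_m(H)=\sum_{i=1}^m\log\big(1+\lambda_i(H)_+\big).$$

Thus $\Phi_d(H)=\log\det(I+H_+)$. Fix $J\succeq0$ with eigenvalues $\mu_1\ge\dots\ge\mu_d$, and define

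$$\mathcal L(J)=\big\{\ell\in C^2(\mathbf R^d):\ \Phi_m(H(\theta))\le\Phi_m(J)\text{ for all }\theta\text{ and }m\big\}.$$

In other words, $I+H(\theta)_+$ is weakly log-majorized by $I+J$. This class contains every $\ell$ with $H\preceq J$, and it places no restriction on the eigenvectors of $H(\theta)$. Put

$$\Psi(J)=\frac1{d+1}\sum_{m=1}^d\Phi_m(J)=\sum_{i=1}^d\Big(1-\frac i{d+1}\Big)\log(1+\mu_i).$$

**Theorem 1.** *Let $\pi=\mathcal N(0,I)$. For every $J\succeq0$ and $\theta_0\in\mathbf R^d$,*

$$\Big|\sup_{\ell\in\mathcal L(J)}r(\pi,\theta_0)-\tfrac12|\theta_0|^2-\Psi(J)\Big|\le C.$$

*The lower bound holds for a smooth $\ell$ whose unique posterior mode is $\theta_0$.*

To compare with (1), note that

$$\Psi(J)=\frac12\log\det(I+J)+\frac1{2(d+1)}\sum_{i<j}\log\frac{1+\mu_i}{1+\mu_j}.$$

The second term is nonnegative, and it vanishes only when $J$ is a multiple of $I$. Taking $J=\operatorname{diag}(e^\Lambda-1,0,\dots,0)$ answers the question of Section 2.

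**Corollary 2.** *Let $\pi=\mathcal N(0,I)$ and $\Lambda\ge0$. The supremum of $r(\pi,\theta_0)$ over all $\ell\in C^2(\mathbf R^d)$ with $\log\det(I+H_+)\le\Lambda$ everywhere is within $C$ of*

$$\frac12|\theta_0|^2+\frac d{d+1}\Lambda.$$

In particular, a bound $\frac12|\theta_0|^2+\kappa\Lambda+C$ holds in every dimension with the same $\kappa$ if and only if $\kappa\ge1$.

### 3.1. Proofs

We use two lemmas on sublevel sets. The first says that they cannot be too small. It allows separate bounds $\alpha_m$ on the eigenvalues, which are needed only in Section 6.

**Lemma 3.** *Let $U\in C^2(\mathbf R^d)$, let $0\le\Lambda_1\le\dots\le\Lambda_d<\infty$, and let $\alpha_1,\dots,\alpha_d\in[0,\infty]$. Suppose that, everywhere and for every $m$,*

$$\Phi_m(\nabla^2U)\le\Lambda_m,\qquad\log\big(1+\lambda_m(\nabla^2U)_+\big)\le\alpha_m.$$

*Define $T_0=0$ and $T_m=T_{m-1}+\tau_m$, where*

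$$\tau_m=\min\Big\{\frac{\alpha_m}2,\ \frac{\Lambda_m-T_{m-1}}{m+1}\Big\}.$$

*Then for every affine subspace $E$ of dimension $m$ and every $p\in E$,*

$$\operatorname{vol}_m\{x\in E:\ |x-p|\le m,\ U(x)\le U(p)+m\}\ge c\,e^{-T_m}.\tag{2}$$

The proof is a dichotomy. If the sublevel set is long, we slice it. If it is short, we use the contact-set argument of Alexandrov, Bakelman and Pucci (see Caffarelli & Cabré, 1995).

*Proof.* By induction, $\tau_m\ge0$ and $T_m\le\Lambda_m$. We prove (2) by induction on $m$. The case $m=0$ is trivial, since a point has $0$-dimensional volume one.

Let $m\ge1$, and assume $p=0$ and $U(0)=0$. Put $w=e^{-\tau_m}\le1$. Let $\Omega$ be the connected component containing $0$ of the relatively open set

$$\{x\in E:\ |x|<w,\ U(x)<1\}.$$

*Case 1: $\Omega$ contains a point $x_1$ with $|x_1|\ge w/2$.* Since $\Omega$ is connected, for each $t\in[0,w/2]$ it contains a point $p_t$ of the slice $E_t=\{x\in E:x^Tx_1/|x_1|=t\}$. The set in (2) for $(E_t,p_t)$ is contained in the set in (2) for $(E,0)$. By the induction hypothesis and Fubini's theorem, the latter has volume at least $\frac w2\,c\,e^{-T_{m-1}}=\frac c2e^{-T_m}$.

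*Case 2: $|x|<w/2$ on $\Omega$.* Then $U=1$ on the boundary of $\Omega$ in $E$. Define $V(x)=U(x)-|x|^2/w^2$ on $E$. For $z\in E$ with $|z|\le1/w$, the function $V(x)-z^Tx$ vanishes at $0$ and is at least $1-\frac14-\frac12>0$ on that boundary. It therefore has a local minimum at some $x\in\Omega$, where

$$\nabla V(x)=z,\qquad\nabla^2V(x)\succeq0.\tag{3}$$

Here derivatives of $V$ are taken within $E$.

By (3) and Cauchy interlacing, $\lambda_m(\nabla^2U(x))\ge2/w^2=2e^{2\tau_m}$. Hence $\tau_m<\alpha_m/2$, and so $\Lambda_m=T_{m-1}+(m+1)\tau_m$.

Let $\Gamma=\{x\in\Omega:\nabla^2V(x)\succeq0\}$. Interlacing also gives $0\le\det\nabla^2V\le e^{\Lambda_m}$ on $\Gamma$. By (3), $\nabla V(\Gamma)$ contains a ball of radius $1/w$ in $E$. The area formula now yields

$$\operatorname{vol}_m(\Omega)\ge c\,w^{-m}e^{-\Lambda_m}=c\,e^{m\tau_m-\Lambda_m}=c\,e^{-T_m}.$$

Since $\Omega$ lies in the set in (2), this completes the induction. □

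The second lemma is the example. We prove it in Section 4.

**Lemma 4.** *Suppose $\log\det(I+J)\ge1$. There is a smooth $U:\mathbf R^d\to[0,\infty)$ with $U(0)=0$ and the following properties.*

*(a) For all $t\ge0$, $\operatorname{vol}\{U\le t\}\le C(1+t)^de^{-\Psi(J)}$.*

*(b) For each $x$ there is an $m\in\{1,\dots,d\}$ such that $\nabla^2U(x)$ has at most $m$ positive eigenvalues, and each of them satisfies $\log(1+\lambda)\le\Phi_m(J)/m$.*

*(c) The gradient of $U$ is bounded, and $\|\nabla^2U\|\le\mu_1$ everywhere.*

The sequence $\Phi_m(J)$ is nondecreasing and $\Phi_m(J)/m$ is nonincreasing. So (b) gives, for every $j$,

$$\Phi_j(\nabla^2U)\le\min(j,m)\,\Phi_m(J)/m\le\Phi_j(J).$$

That is, $-U\in\mathcal L(J)$. Integrating (a) gives

$$\int e^{-U}\le\int e^{-U/2}=\frac12\int_0^\infty e^{-t/2}\operatorname{vol}\{U\le t\}\,dt\le Ce^{-\Psi(J)}.\tag{4}$$

**Proof of Theorem 1.** Given $\ell$, set $U(x)=\ell(\theta_0)-\ell(\theta_0+x)+\theta_0^Tx$. Then $U(0)=0$ and $\nabla^2U(x)=H(\theta_0+x)$. Substituting $\theta=\theta_0+x$ in the definition of regret gives

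$$r(\pi,\theta_0)=\tfrac12|\theta_0|^2-\log\int(2\pi)^{-d/2}e^{-U(x)-|x|^2/2}\,dx.\tag{5}$$

Conversely, every $U\in C^2(\mathbf R^d)$ with $U(0)=0$ arises from $\ell(\theta)=\theta_0^T\theta-U(\theta-\theta_0)$.

For the upper bound, apply Lemma 3 with $\Lambda_m=\Phi_m(J)$ and $\alpha_m=\infty$. Then $(m+1)T_m=mT_{m-1}+\Phi_m(J)$, so $T_d=\Psi(J)$. On the set in (2), with $E=\mathbf R^d$ and $p=0$, the integrand in (5) is at least $c$. The integral is therefore at least $ce^{-\Psi(J)}$.

For the lower bound, take $U$ from Lemma 4 and use (4). If $\log\det(I+J)<1$, then $\Psi(J)<1$ and we take $U=0$ instead. In both cases $U(x)+|x|^2/2$ is minimized only at $0$, so $\theta_0$ is the unique posterior mode. □

### Discussion

Part (b) of Lemma 4 says more than membership in $\mathcal L(J)$, and it settles some other classes as well. For $1<p<\infty$, consider the constraint

$$\sum_i\log^p\big(1+\lambda_i(H)_+\big)\le\Lambda^p.$$

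By Hölder's inequality, this class lies in $\mathcal L(J)$ for a $J$ with $\Phi_m(J)=m^{1-1/p}\Lambda$. By (b), it contains the example for that $J$. Its worst-case regret, less the prior term, is therefore within $C$ of $\frac\Lambda{d+1}\sum_mm^{1-1/p}$. Quadratic losses in the class reach only $\frac12d^{1-1/p}\Lambda$. The ratio of these two coefficients of $\Lambda$ tends to $2p/(2p-1)$ as $d\to\infty$.

## 4. The Example

We first describe the case $d=2$ under the constraint $\det(I+H_+)\le D$, ignoring constants. The loss is small only on a thin cross. Each arm has curvature $D$ across it, and hence width $D^{-1/2}$. Along the arm the loss is linear, which costs nothing in the determinant. With slope $D^{1/6}$, the arm has length $D^{-1/6}$ and area $D^{-2/3}$.

The slopes of the four arms must be joined at the center. There the gradient sweeps out an area $D^{1/3}$, which at determinant $D$ takes a hub of area $D^{-2/3}$. The hub tapers into the arms and its sides do not bulge outward, so the steep wall around it has only one positive curvature. The total area is $D^{-2/3}$, against $D^{-1/2}$ for a quadratic.

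This shape was suggested by amoebas, whose complementary components are convex and which carry the Monge–Ampère measure of the Ronkin function (Passare & Rullgård, 2004). We use no result from that theory. In dimension $d$, each intersection of $m$ coordinate hyperplanes needs a hub of its own radius $\rho_m$.

### Scales

Write $\Lambda_m=\Phi_m(J)$ and $a_i=\log(1+\mu_i)$. Let $R_0=0$ and $R_m=(\Lambda_1+\dots+\Lambda_m)/(m+1)$. Define

$$w_m=e^{-(R_m-R_{m-1})},\qquad\rho_m=(w_1\cdots w_m)^{1/m}=e^{-R_m/m},\qquad\rho_0=w_1.$$

A direct calculation gives $R_m-R_{m-1}=\frac1{m(m+1)}\sum_{i\le m}ia_i$. This is half the average of $a_1,\dots,a_m$ with weights $1,\dots,m$, so it is nonincreasing in $m$. Also $m(R_m-R_{m-1})+R_m=\Lambda_m$. Hence, for $1\le m\le d$,

$$w_1\le\dots\le w_d,\qquad\rho_m\le w_m,\qquad\frac1{w_m\rho_m}=e^{\Lambda_m/m},\qquad w_1\cdots w_d=e^{-\Psi(J)}.\tag{6}$$

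### Construction

Fix a smooth even convex function $h$ with $h(u)=|u|$ for $|u|\ge1$. Fix a smooth convex function $\varphi$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[1,\infty)$. Convexity gives

$$|u|\le h(u)\le\max(|u|,1),\qquad0\le h(u)-uh'(u)\le1,\tag{7}$$

$$\varphi(v)\ge v-1,\qquad-\varphi'(v)\le\varphi(v)-v\varphi'(v)\le0.\tag{8}$$

Let $\varepsilon=w_1/(4d)$, and define the soft minimum

$$\operatorname{smin}(z_1,\dots,z_N)=-\varepsilon\log\Big(\frac1N\sum_je^{-z_j/\varepsilon}\Big).$$

It is smooth and concave, its gradient is a probability vector, and its Hessian has norm at most $1/\varepsilon$. We always have $N\le2^d$, so $\min\le\operatorname{smin}\le\min+w_1/4$.

For $x\in\mathbf R^d$ and $\delta>0$, put

$$\psi_i=\delta\,h(x_i/\delta),\qquad g_0=0,\qquad g_m=\operatorname*{smin}_{S\subset\{1,\dots,d\},\ |S|=m}\ \sum_{i\in S}\psi_i\quad(1\le m\le d).$$

Thus $g_m$ is a smoothed sum of the $m$ smallest $|x_i|$. We choose the smoothing scale $\delta=\delta(x)$ by solving

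$$\delta+\operatorname*{smin}_{0\le m\le d}\big(g_m(x,\delta)-\rho_m\big)=0.\tag{9}$$

By (7), the left side has derivative at least $1$ in $\delta$. The term $m=0$ shows that it is negative at $\delta=w_1/2$. So there is a unique solution $\delta(x)>w_1/2$, and it is smooth by the implicit function theorem. From now on $\psi_i$ and $g_m$ are evaluated at $(x,\delta(x))$. Every soft minimum exceeds the corresponding minimum by at most $\delta/2$.

Finally, for $1\le m\le d$ let $A_m=3d+1-2m$, and set

$$v_m=\frac{g_m}\delta-A_m,\qquad W_m=\delta\,\varphi(v_m),\qquad U_0=\sum_{m=1}^d\frac{W_m}{w_m}.$$

The function $U$ will be a constant multiple of $U_0$.

Let $k=k(x)$ be the number of indices $i$ with $|x_i|<\delta$. We record three facts. First, (9) gives

$$\rho_m\le g_m+2\delta\ \text{ for every }m,\qquad g_j+\delta\le\rho_j\ \text{ for some }j\in\{0,\dots,d\}.\tag{10}$$

Second, by (7) and $A_m\ge d+1$,

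$$1\le m\le k\quad\Longrightarrow\quad g_m\le(m+\tfrac12)\delta\ \text{ and }\ v_m<0.\tag{11}$$

Third, the $\psi_i$ are nonnegative, so $g_m\le g_{m+1}+\delta/2$. Hence

$$v_{m+1}>v_m+1.\tag{12}$$

The next lemma explains the choice (9). Letting $\delta$ vary with $x$ in this way creates no extra directions of positive curvature.

**Lemma 5.** *At each $x$ there are positive semidefinite matrices $Q,B_1,\dots,B_d$, all of norm at most $C/\delta$, such that*

$$\nabla^2W_m\preceq B_m+Q\qquad(1\le m\le d).$$

*Here $\operatorname{rank}Q\le k$ and $\operatorname{rank}B_m\le1$, and $B_m=0$ unless $0<v_m<1$. Moreover, $\nabla^2W_m=0$ if $v_m\le0$. In all cases $|\nabla W_m|\le C$ and $\|\nabla^2W_m\|\le C/w_1$.*

The proof is a computation, given in Appendix A.

### Proof of Lemma 4

The function $U_0$ is smooth and nonnegative. At $x=0$ we have $k=d$, so $U_0(0)=0$ by (11).

*Volume.* Suppose $U_0(x)\le t$, and let $t_1\le\dots\le t_d$ be the sorted values of $|x_i|$. By (7), $t_m\le g_m$. By (8) and $W_m\le tw_m$,

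$$g_m\le(A_m+1)\delta+tw_m\le3d\,\delta+tw_m.$$

Take $j$ as in (10). For $m\le j$ we have $t_m\le t_j\le\rho_j$. For $m>j$ we have $\delta\le\rho_j\le w_m$, and so $t_m\le(3d+t)w_m$.

For each $j$ and each ordering of the coordinates, these inequalities confine $x$ to a box. Since $\rho_j^j=w_1\cdots w_j$, its volume is at most $2^d(3d+t)^dw_1\cdots w_d$. By (6),

$$\operatorname{vol}\{U_0\le t\}\le(d+1)!\,2^d(3d+t)^de^{-\Psi(J)}.\tag{13}$$

*Curvature.* Fix $x$. If every $v_m\le0$, then $\nabla^2U_0(x)=0$. Otherwise let $m$ be the first index with $v_m>0$. By (11), $k\le m-1$. By (12), $v_j>1$ for $j>m$. Lemma 5 and (6) therefore give

$$\nabla^2U_0\preceq P:=\frac{B_m+dQ}{w_m}.$$

There are three cases.

- If $v_m<1$, then $\operatorname{rank}P\le k+1\le m$. By (10), $\rho_m\le(A_m+3)\delta$. Hence $\|P\|\le C/(w_m\rho_m)=Ce^{\Lambda_m/m}$.
- If $v_m\ge1$ and $k\ge1$, then $\operatorname{rank}P\le k$. By (10) and (11), $\rho_k\le(k+3)\delta$. Since $w_m\ge w_k$, we get $\|P\|\le C/(w_k\rho_k)=Ce^{\Lambda_k/k}$.
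- If $v_m\ge1$ and $k=0$, then $P=0$.

So at each point there is a $j\ge1$ such that $\nabla^2U_0$ has at most $j$ positive eigenvalues, each at most $C_1e^{\Lambda_j/j}$, where $C_1$ depends only on $d$. Lemma 5 also shows that $\nabla U_0$ is bounded and, after enlarging $C_1$, that $\|\nabla^2U_0\|\le C_1/w_1^2=C_1e^{\Lambda_1}$.

*Rescaling.* Put $U=(1-e^{-1/d})\,U_0/C_1$. Property (a) follows from (13). Since $\Lambda_j/j\ge\Lambda_d/d\ge1/d$, we have

$$(1-e^{-1/d})\,e^{\Lambda_j/j}\le e^{\Lambda_j/j}-1.$$

This gives (b), and its case $j=1$ gives (c). □

## 5. Probability Models

So far $\ell$ has been an arbitrary function and the strategy has been fixed. The next theorem shows that the same lower bound holds in a normalized model, for well-specified data, and for every strategy.

**Theorem 6.** *Suppose $\log\det(I+J)\ge1$. There is a smooth positive density $f$ on $\mathbf R^d$ such that the location model $p(y\mid\theta)=f(y-\theta)$ has $\log p(y\mid\cdot)\in\mathcal L(J)$ for every $y$, and every density $q$ on $\mathbf R^d$ satisfies*

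$$\int_{[0,1]^d}\mathrm{KL}\big(p(\cdot\mid\theta),q\big)\,d\theta\ge\Psi(J)-C.$$

*Proof.* Take $U$ from Lemma 4 and let $f=e^{-U}/Z$, where $Z=\int e^{-U}$. The Hessian condition follows from (b). By Lemma 3 and (4),

$$ce^{-\Psi(J)}\le Z\le Ce^{-\Psi(J)}.$$

Let $X\sim f$. Since $ue^{-u}\le e^{-u/2}$, (4) also gives $\mathbb EU(X)\le C$.

We finish with the usual redundancy–capacity argument (Merhav & Feder, 1998). The average divergence is minimized by the marginal density $\bar p(y)=\int_{[0,1]^d}f(y-\theta)\,d\theta$, and $\bar p\le1$. The average is therefore at least

$$\mathbb E\log f(X)=-\log Z-\mathbb EU(X)\ge\Psi(J)-C.\qquad\square$$

By Theorem 1, BMA with the standard Gaussian prior has regret at most $\Psi(J)+C$ against the unit cube in every model whose log-likelihoods lie in $\mathcal L(J)$. In the worst case over these models it is therefore minimax up to an additive constant, even among strategies tailored to the model.

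Theorem 6 uses a single observation. For BMA, the same loss can also accumulate over many rounds of bounded curvature.

**Theorem 7.** *Let $\pi=\mathcal N(0,I)$. For each $n\ge2$ there is an i.i.d. Bernoulli model, indexed by $\theta\in\mathbf R^d$ and depending on $n$, with the following properties.*

*(a) Both outcomes satisfy $\|\nabla^2\log p(y\mid\theta)\|\le1$ for all $\theta$.*

*(b) Every sequence $y^n$ satisfies $\log\det(I+H(\theta)_+)\le\log n+C$ for all $\theta$.*

*(c) On the all-ones sequence, $r(\pi,0)\ge\frac d{d+1}\log n-C$.*

*Proof.* Take $U$ from Lemma 4 with $J=\operatorname{diag}(n,0,\dots,0)$, and let $p(1\mid\theta)=\eta e^{-U(\theta)/n}$. By Lemma 4(c), the Hessian of $\log p(1\mid\theta)$ has norm at most $1$. Since $U\ge0$ has bounded first and second derivatives, the Hessian of $\log p(0\mid\theta)$ tends to zero uniformly as $\eta\to0$. Choose $\eta\in(0,\frac12)$ so that its norm is at most $1/n$. This proves (a).

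A sequence with $j$ ones has $H\preceq\frac jn\nabla^2U+I$. Hence $\Phi_d(H)\le\log(1+n)+d\log2$, which is (b). The all-ones sequence has $\ell=n\log\eta-U$, so (c) follows from (4) and (5). □

## 6. When the Coefficient One Half Is Correct

The example is nonconvex, and its Hessian has different spectra at different points. Both features are needed.

**Theorem 8.** *Let $\pi=\mathcal N(0,I)$ and $\ell\in\mathcal L(J)$. Suppose that either*

*(a) $\lambda_m(H(\theta))\le\mu_m$ for all $\theta$ and $m$, or*

*(b) $\ell$ is concave.*

*Then $r(\pi,\theta_0)\le\frac12|\theta_0|^2+\frac12\log\det(I+J)+C$ for every $\theta_0$.*

*Proof.* Define $U$ as in (5). For (a), apply Lemma 3 with $\Lambda_m=\Phi_m(J)$ and $\alpha_m=\log(1+\mu_m)$. Then $T_d\le\frac12\log\det(I+J)$, and we conclude as in Theorem 1.

Part (b) is the classical volume estimate for sections of a convex function (Gutiérrez, 2001), which we recall. The function $V=U+|x|^2/2$ is strongly convex, with $\min V\le0$ and $\det\nabla^2V\le D:=\det(I+J)$. Let $S=\{V\le\min V+1\}$.

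By John's theorem (John, 1948), the convex body $S$ lies in an ellipsoid of volume at most $d^d\operatorname{vol}S$. A volume-preserving affine map turns this ellipsoid into a ball of some radius $\rho$, and it does not change $\det\nabla^2V$. In the new coordinates, for $|z|<1/(2\rho)$, the function $V(x)-z^Tx$ attains its minimum over $S$ in the interior. So $\nabla V(S)$ contains every such $z$, and

$$D\operatorname{vol}S\ge c\rho^{-d}\ge\frac c{\operatorname{vol}S}.$$

Thus $\operatorname{vol}S\ge cD^{-1/2}$. The integrand in (5) is at least $c$ on $S$, which finishes the proof. □

### 6.1. Discussion

Condition (a) lets the eigenvectors rotate freely. Up to an additive constant, then, the first two terms of (1) remain a valid bound without a common dominating matrix. The extra regret in Theorem 1 appears when the loss can trade one large curvature for several smaller ones as $\theta$ moves.

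The example does not rely on sharp concave kinks. By Lemma 4(c), its negative eigenvalues are at most $\mu_1$ in absolute value. It does change with $J$, so there is no conflict with asymptotic expansions of the marginal likelihood for a fixed model (Watanabe, 2009).

## 7. Conclusions

For a Gaussian prior in fixed dimension, the matrix hypothesis of the Laplace regret bound can be weakened to a bound on each ordered eigenvalue at the cost of an additive constant. Weakening it to a bound on the determinant raises the coefficient from $\frac12$ to exactly $\frac d{d+1}$. In the worst case over models, no other prior or prediction strategy avoids this increase.

We have not tried to optimize the dependence of the additive constants on $d$. We also do not know the worst case for an arbitrary set of allowed spectra, or under a determinant bound that charges for negative as well as positive curvature.

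## References

Anonymous. On sequential regret bounds for Bayesian model averaging. Manuscript submitted to ICML.

Caffarelli, L. A. and Cabré, X. *Fully Nonlinear Elliptic Equations*. American Mathematical Society, 1995.

De Philippis, G. and Shenfeld, Y. Optimal transport maps, majorization, and log-subharmonic measures. arXiv:2411.12109, 2024.

Gressman, P. T. Uniform geometric estimates for sublevel sets. arXiv:0909.0875, 2009.

Gutiérrez, C. E. *The Monge–Ampère Equation*. Birkhäuser, 2001.

Huggins, J. H. and Tenenbaum, J. B. Risk and regret of hierarchical Bayesian learners. In *ICML*, 2015.

John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pp. 187–204. Interscience, 1948.

Kakade, S. M. and Ng, A. Y. Online bounds for Bayesian algorithms. In *NIPS*, 2004.

Merhav, N. and Feder, M. Universal prediction. *IEEE Transactions on Information Theory*, 44(6):2124–2147, 1998.

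Passare, M. and Rullgård, H. Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope. *Duke Mathematical Journal*, 121(3):481–507, 2004.

Seeger, M. W., Kakade, S. M., and Foster, D. P. Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory*, 54(5):2376–2382, 2008.

Steinerberger, S. On sublevel set estimates and the Laplacian. arXiv:1905.13176, 2019.

Watanabe, S. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

## A. Proof of Lemma 5 (Second Derivatives)

Fix $x$ and a unit vector $\xi$. Dots denote derivatives along the line $x+\tau\xi$ at $\tau=0$. Put $u_i=x_i/\delta$ and $\gamma_i=h(u_i)-u_ih'(u_i)$, which lies in $[0,1]$ by (7).

The left side of (9) has partial derivative at most $1$ in absolute value in each $x_i$, and at least $1$ in $\delta$. Hence $|\dot\delta|\le\sqrt d$. It follows that $\dot\psi_i=h'(u_i)\xi_i+\gamma_i\dot\delta$ and $\dot g_m$ are bounded by $C$.

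For smooth functions $F$ and $g$, and with $u=g/\delta$, we have

$$\frac{d^2}{d\tau^2}\big[\delta F(g/\delta)\big]=\frac{F''(u)}\delta(\dot g-u\dot\delta)^2+F'(u)\,\ddot g+\big(F(u)-uF'(u)\big)\ddot\delta.\tag{14}$$

*The functions $\psi_i$.* By (14),

$$\ddot\psi_i=q_i+\gamma_i\ddot\delta,\qquad q_i=\frac{h''(u_i)}\delta(\xi_i-u_i\dot\delta)^2.$$

Let $q=\sum_iq_i$. Since $h''(u_i)=0$ unless $|u_i|<1$, this is a positive semidefinite quadratic form in $\xi$, of rank at most $k$ and norm at most $C/\delta$.

*The functions $g_m$.* By the chain rule and the properties of the soft minimum,

$$\ddot g_m=\sum_ip_{mi}\ddot\psi_i-e_m,\qquad0\le p_{mi}\le1,\quad0\le e_m\le C/\varepsilon.$$

With $\bar q_m=\sum_ip_{mi}q_i\in[0,q]$ and $b_m=\sum_ip_{mi}\gamma_i\in[0,d]$, this reads

$$\ddot g_m=\bar q_m+b_m\ddot\delta-e_m.\tag{15}$$

For $m=0$, all terms are zero.

*The scale $\delta$.* Differentiating (9) twice gives $\ddot\delta=-\sum_m\nu_m\ddot g_m+e_*$, where $\nu$ is a probability vector and $0\le e_*\le C/\varepsilon$. Substituting (15),

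$$\Big(1+\sum_m\nu_mb_m\Big)\ddot\delta=-\sum_m\nu_m\bar q_m+\sum_m\nu_me_m+e_*.$$

Therefore

$$-q\le\ddot\delta\le C/\varepsilon.\tag{16}$$

*The functions $W_m$.* Apply (14) with $F(u)=\varphi(u-A_m)$, and use (15). With $\varphi$ and its derivatives evaluated at $v_m$,

$$\ddot W_m=\beta_m+\varphi'\,(\bar q_m-e_m)+\kappa_m\ddot\delta,\tag{17}$$

where

$$\beta_m=\frac{\varphi''}\delta\big(\dot g_m-(v_m+A_m)\dot\delta\big)^2,\qquad\kappa_m=\varphi-v_m\varphi'-(A_m-b_m)\varphi'.$$

The term $\beta_m$ is a positive semidefinite quadratic form in $\xi$ of rank at most one. It vanishes unless $0<v_m<1$, so its norm is at most $C/\delta$.

Since $A_m>d\ge b_m\ge0$, (8) gives $-(A_m+1)\le\kappa_m\le0$. By (16), $\kappa_m\ddot\delta\le(A_m+1)q$. Hence

$$\ddot W_m\le\beta_m+(A_m+2)q\le\beta_m+(3d+1)q.$$

Let $B_m$ and $Q$ be the matrices of the forms $\beta_m$ and $(3d+1)q$. This proves the main claim.

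If $v_m\le0$, then $\varphi$, $\varphi'$ and $\varphi''$ vanish at $v_m$, so $\ddot W_m=0$. In general, $\delta>w_1/2$ and $\varepsilon=w_1/(4d)$, so every term of (17) is at most $C/w_1$ in absolute value. Finally,

$$\dot W_m=\varphi'\dot g_m+\big(\varphi-v_m\varphi'-A_m\varphi'\big)\dot\delta,$$

which is bounded by $C$, again by (8). □
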